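# On Points-of-No-Return in Hereditary Progressing Timed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanovich, Ban Kirigin, Nigam, Scedrov and Talcott study four properties of timed multiset rewriting systems. For their Progressing Timed Systems (PTS), reliability coincides with recoverability and lies between survivability and realizability, and all four are PSPACE-complete. The number of facts in a PTS never changes. We ask whether the points-of-no-return of a system can be declared critical by one finite specification, valid for any number of facts. We answer this for *hereditary* progressing systems. These add to a PTS an unbounded *load* of facts that can be duplicated and merged, but whose absence never blocks an action. We assume lazy time sampling, facts of bounded size, and load facts that carry no nonces and whose timestamps are compared only with the global time. For these systems the specification exists and is computable, although it can need non-elementary size. Adding it makes every realizable system reliable and removes no good trace. The properties also separate: realizability is Tower-complete and survivability is Ackermann-complete, while reliability and recoverability are undecidable.

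## 1 Introduction

Kanovich et al. [1,2] model time-sensitive distributed systems, such as drones that must keep pictures of certain locations up to date, by timed multiset rewriting. The designer lists *critical* configurations, and a good trace runs forever without meeting one. A system is *realizable* if it has a good trace, and *survivable* if moreover all its infinite traces are good.

Two intermediate properties are introduced in [1]. A *point-of-no-return* is a configuration that is not yet critical but from which failure is certain. *Recoverability* says that no such point can be reached, and *reliability* says that a trace that has not failed can always be continued to a good one. For Progressing Timed Systems (PTS),

$$\text{Survivability}\ \Longrightarrow\ \text{Reliability}\ \Longleftrightarrow\ \text{Recoverability}\ \Longrightarrow\ \text{Realizability}.$$

A designer whose system is realizable but unreliable has an obvious remedy: declare the points-of-no-return critical too. If the number of facts is fixed, they can be listed. But the list depends on that number, and so does the time bound used in [1] to recognize them. Neither applies when drones accumulate an unbounded backlog of pictures or packets. This raises two questions. Can the points-of-no-return be declared critical once and for all? And does reliability stay as easy as the two properties that enclose it?

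We study these questions for *Hereditary Progressing Systems* (HPS). An HPS has a *core* of fixed size, as a PTS does, and any number of *load* facts. If some of the load facts used by a rule are missing, the remaining facts can still act, and they produce nothing extra. As in [1], facts have bounded size and time sampling is lazy. Load facts carry no nonces, and their timestamps are compared only with the global time. Every PTS is an HPS without load.

For HPSes the first answer is yes and the second is no.

| | Survivability | Reliability, Recoverability | Realizability |
|---|---|---|---|
| PTS [1,2] | PSPACE-complete | PSPACE-complete | PSPACE-complete |
| HPS | Ackermann-complete | undecidable ($\Pi^0_1$-complete) | Tower-complete |

Thus one can compute a description of all points-of-no-return of an HPS, but one cannot decide whether any of them is reachable.

The sections are as follows.

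- Section 2 defines HPSes, Section 3 gives an example, and Section 4 recalls the four properties.
- Section 5 proves that there is a time $H$, independent of the amount of load, such that a configuration that can avoid failure for $H$ ticks can avoid it forever. This yields the finite specification (Theorem 1).
- Section 6 proves the second row of the table (Theorem 2). It also obtains the same pattern of decidability for balanced HPSes, which are PTSes, when a property must hold for any number of copies of an initial fact.
- Section 7 discusses related and future work.

**Relation to previous work.** The model, the four properties and the δ-representations come from [1,2]. Our bound on $H$ is in the tradition of the counting arguments for faulty machines in [4,5]. Its new element is the treatment of unboundedly many facts that split and merge within one time unit.

## 2 Multiset Rewriting Systems

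We recall the framework of [1]. A *fact* is an atomic formula over a finite typed alphabet, and $F@t$ is the fact $F$ with timestamp $t\in\mathbb N$. A *configuration* is a finite multiset of ground timestamped facts with exactly one fact $Time@t$. A *future* fact has a timestamp greater than this global time.

A system consists of the rule *Tick*, $Time@T\longrightarrow Time@(T+1)$, and finitely many *instantaneous* rules

$$Time@T,\ \mathcal W,\ \mathcal F\mid\mathcal C\ \longrightarrow\ \exists\vec X.\,[\,Time@T,\ \mathcal W,\ G_1@(T+a_1),\dots,G_l@(T+a_l)\,].$$

Such a rule *reads* $\mathcal W$, *consumes* $\mathcal F$ and *creates* the $G_i$. The guard $\mathcal C$ consists of constraints $T_1>T_2\pm a$, $T_1\ge T_2\pm a$ or $T_1=T_2\pm a$. Here $a,a_i\in\mathbb N$. The variables $\vec X$ receive fresh values, called nonces.

An *instance* $(\mathcal W,\mathcal F,\mathcal G)$ lists the read, consumed and created facts under a ground substitution that satisfies the guard. Throughout, only facts with at most $k$ symbols are allowed, where $k$ is given in unary.

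A system is *balanced* if each rule creates as many facts as it consumes. It is a *PTS* if, in addition, each instantaneous rule consumes no future fact and creates at least one.

### 2.1 Hereditary Progressing Systems

Divide the predicates into *core* predicates, which include $Time$, and *load* predicates.

**Definition 1 (Hereditary Progressing System).** A system is an *HPS* if its instantaneous rules satisfy the following conditions.

- **(B) Bounded core.** Each rule creates as many core facts as it consumes.
- **(P) Progress.** Each rule consumes at least one fact and no future fact. Created load facts are future facts. A rule that consumes a core fact creates a future core fact.
- **(H) Heredity.** Let $(\mathcal W,\mathcal F,\mathcal G)$ be an instance, and let $\mathcal F'\subseteq\mathcal F$ be nonempty and contain all core facts of $\mathcal F$. Then some rule has an instance $(\mathcal W',\mathcal F',\mathcal G')$, at the same time and with the same fresh values, in which $\mathcal W'\subseteq\mathcal W$ has only core facts and $\mathcal G'\subseteq\mathcal G$ contains all core facts of $\mathcal G$.
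- **(A) Anonymity.** Load facts contain no nonces, and their timestamps are compared only with the global time. Sharing a time variable counts as a comparison.

Without load predicates, this is the definition of a PTS. Core facts may use nonces and time constraints freely.

## 3 Programming Drones with Load using HPS

Take the drone scenario of [1] as the core. There $Dr(Id,X,Y,E)$ records the position and energy of a drone, and the base is at $(x_b,y_b)$. Let the rule that takes a picture also create a load fact $Raw@(T+1)$, and add the rules below. Here and later we omit $Time@T$ and the guards saying that consumed facts are not future facts.

$$\begin{array}{rcl}
Raw@T_1,\ Raw@T_2&\longrightarrow&Pkt@(T+1)\\
Raw@T_1&\longrightarrow&Pkt@(T+1)\\
Pkt@T_1\mid\{T>T_1+5\}&\longrightarrow&Pkt@(T+1),\ Pkt@(T+1)\\
Dr(Id,x_b,y_b,E)@T,\ Pkt@T_1&\longrightarrow&Dr(Id,x_b,y_b,E)@(T+1)\\
Dr(Id,x_b,y_b,E)@T&\longrightarrow&Dr(Id,x_b,y_b,E)@(T+1)
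\end{array}$$

Up to two pictures fit in a packet, an overdue packet is duplicated by retransmission, and a drone at the base uploads at most one packet per tick. The second and fifth rules provide heredity. A typical requirement is that no packet is outstanding whenever the core announces an inspection. The points-of-no-return then include the backlogs that can no longer be cleared in time.

## 4 Quantitative Temporal Properties

A *critical configuration specification* $\mathcal{CS}$ is a finite set of *patterns*. A pattern is a multiset of facts with constraints on their timestamps. A configuration is *critical* if, up to renaming of nonces, it contains an instance of a pattern that satisfies the constraints. For an HPS we require the patterns to obey (A) as well.

A trace is *compliant* if it has no critical configuration. It is *lazy* if Tick is used only when no instantaneous rule applies. We call it *good* if it is compliant and lazy and has infinitely many ticks. A configuration is *viable* if it has a good trace. It is a *point-of-no-return* if it is not critical and has no infinite compliant lazy trace.

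**Definition 2 (Properties [1]).** With respect to $\mathcal{CS}$ and an initial configuration $\mathcal S_0$, a system satisfies

- *realizability* ($Z$) if $\mathcal S_0$ is viable;
- *survivability* ($S$) if $Z$ holds and every lazy trace from $\mathcal S_0$ with infinitely many ticks is compliant;
- *recoverability* ($V$) if $Z$ holds and no compliant lazy trace from $\mathcal S_0$ reaches a point-of-no-return;
- *reliability* ($L$) if $Z$ holds and every configuration on a compliant lazy trace from $\mathcal S_0$ is viable.

The relations proved in [1] for PTSes carry over, for the same reason.

**Proposition 1.** *In an HPS, the points-of-no-return are the configurations that are neither critical nor viable. Property $S$ holds iff no lazy trace from $\mathcal S_0$ reaches a critical configuration. Moreover, $S\Rightarrow L\Leftrightarrow V\Rightarrow Z$.*

*Proof.* By (B) and (P), each instantaneous step lowers the number of non-future facts. So every infinite trace has infinitely many ticks. This gives the first claim and $L\Leftrightarrow V$. Every finite lazy trace extends to an infinite one, which gives the second claim and $S\Rightarrow L$. Finally, $V\Rightarrow Z$ holds by definition. ∎

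## 5 Relations Among Properties of HPS

Fix an HPS $\mathcal T$, a specification $\mathcal{CS}$, a number $m$, and a bound $D\ge1$ on the numbers in $\mathcal T$ and $\mathcal{CS}$. A configuration is *admissible* if it has $m$ core facts and no timestamp exceeds the global time by more than $D$. It may have any number of load facts. The rules preserve admissibility.

### 5.1 δ-representations with Counters

The δ-representation of the core lists its facts in timestamp order, up to renaming of nonces. It also records the differences between consecutive timestamps, replacing those above $D$ by $\infty$. By [1, Proposition 3 and Lemma 1], it determines which constraints hold, and rules and ticks act on it unambiguously. The set $Q$ of δ-representations has at most $(D+2)^{m-1}J^m(E+2mk)^{mk}$ elements, where $J$ counts the predicate symbols and $E$ the other symbols.

The *age* of a load fact is the global time minus its timestamp, with values above $D$ replaced by $\infty$. Its *type* is the untimed fact together with the age. Let $\Theta$ be the finite set of types, and let $d=|\Theta|$.

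The *state* of a configuration is $(q,x)\in Q\times\mathbb N^\Theta$, where $x$ counts the load facts of each type. We write $(q,x)+z$ for $(q,x+z)$, and $(q,y)\le(q,x)$ when $y\le x$ componentwise.

By (A), a guard or pattern imposes only constraints on the core and constraints on individual ages. Hence the state determines whether a configuration is critical and which states follow it, and we may work with traces of states.

Instantaneous rules become finitely many *transitions* $(q,r,u,v,q')$. Such a transition applies to $(q,x)$ when $x\ge r+u$, and yields $(q',x-u+v)$. It is a *core transition* if the rule consumes a core fact, and a *load transition* otherwise. Let $c\ge2$ bound the number of load facts in any pattern and on either side of any rule. Definition 1 gives the following.

- **(F1)** Consumed types have age $\ge0$ and created types have age $<0$. Load transitions have $u\ne0$ and $q'=q$. At most $m$ core transitions occur between ticks.
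- **(F2)** Given a transition and $u'\le u$, with $u'\ne0$ in the case of a load transition, there is a transition $(q,0,u',v',q')$ of the same kind with $v'\le v$.
- **(F3)** Criticality of $(q,x)$ is preserved when $x$ grows, and depends only on $q$ and the componentwise minimum $\min(x,c)$.

Call $q$ *quiet* if no core transition starts from it. Call a type *idle* at $q$ if no load transition from $q$ consumes it. Taking $u'$ in (F2) to be zero or a unit vector gives one more property.

- **(F4)** A lazy trace may tick at $(q,x)$ iff $q$ is quiet and all types occurring in $x$ are idle at $q$.

**Lemma 1 (Removing load).** *If a compliant lazy trace leads from $C$ to $C'$, and $B\le C$, then one with the same number of ticks leads from $B$ to some $B'\le C'$. Every state below a viable state is viable.*

*Proof.* We simulate the trace step by step, keeping the current state $(q,y)$ below the original state $(q,x)$. For a transition that consumes $u$, put $u'=\min(u,y)$, so that $y-u'\le x-u$. If it is a load transition and $u'=0$, do nothing. Otherwise use (F2). Ticks can be copied by (F4), and compliance follows from (F3). The same simulation applies to infinite traces. ∎

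### 5.2 Time-Bounded versus Unbounded Realizability

Removing load is harmless. We now identify load that can harmlessly be *added*.

Fix a compliant lazy trace $\pi$ with $n$ ticks. Let $C_0$ be its first state, and $C_t=(q_t,x_t)$ the state just after the $t$-th tick. For $t<n$, *round $t$* runs from $C_t$ to the state at which the next tick is applied.

We regard each occurrence of a load fact as a *token*, which keeps its identity until it is consumed. The tokens created by a load transition are the *children* of each token that it consumes. We count a token among its own descendants.

**Definition 3 (Free tokens).** A token is *marked in round $t$* if

- a core transition of that round consumes it, or
- it is present in a state of that round that has fewer than $2c$ tokens of its type.

For $1\le h\le n-t$, a token of $C_t$ is *$h$-free* if none of its descendants is marked in rounds $t,\dots,t+h-1$. Let $\Omega(t,h)$ be the set of types of the $h$-free tokens of $C_t$.

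The set $\Omega(t,h)$ can only shrink as $h$ grows. Put

$$s=c(m+2d),\qquad b(h)=s\,h\,c^h .$$

**Lemma 2 (Few tokens are not free).** *If $\theta\notin\Omega(t,h)$, then $x_t(\theta)\le b(h)$.*

*Proof.* Core transitions consume at most $mc$ tokens in a round. By (F1), during a round the set of tokens of a given type either only shrinks or only grows. Those of its values that have fewer than $2c$ elements form a chain, so their union also has fewer than $2c$ elements. Thus at most $s$ tokens are marked in each round.

A token has at most $c$ parents, and it cannot be consumed in the round in which it is created. By induction on $i$, a token present in round $t+i$ descends from at most $c^{i+1}$ tokens of $C_t$. Hence at most $s\,h\,c^h$ tokens of $C_t$ fail to be $h$-free. ∎

**Lemma 3 (Adding load).** *Let $2\le h\le n-t$, and let $z\in\mathbb N^\Theta$ be supported in $\Omega(t,h)$. Then a compliant lazy trace with one tick leads from $C_t+z$ to $C_{t+1}+z'$, for some $z'$ supported in $\Omega(t+1,h-1)$.*

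*Proof.* Assign to each extra token a *host*, namely an $h$-free token of $C_t$ of the same type. Several extra tokens may share a host. We replay round $t$ and maintain the following invariant: after each step of $\pi$ has been processed, every extra token has a present host of its own type, and this host descends from an $h$-free token of $C_t$. In particular, hosts are not marked in round $t$.

Each instantaneous step of $\pi$ remains applicable when tokens are added. If it consumes no host, nothing more is needed.

Otherwise the step is a load transition $(q,r,u,v,q)$, because hosts are not marked. Immediately after it, we treat in turn each extra token whose host was consumed. By (F2), some load transition at $q$ consumes this token alone and creates some $v'\le v$. We apply it. The new extra tokens take as hosts the tokens of the same types created by the step of $\pi$. These are children of the old host, so the invariant is restored.

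Every state visited is a state of $\pi$ plus extra tokens. Consider the type of an extra token. If its host is present, the state of $\pi$ has at least $2c$ tokens of that type. If the host has just been consumed, it has at least $2c-c=c$. Thus the extra tokens do not change $\min(x,c)$, and by (F3) the state is not critical.

At the end of the round the extra tokens contribute no new type, so the tick is allowed by (F4). After the tick, the hosts are $(h-1)$-free tokens of $C_{t+1}$. Since $h-1\ge1$, each of their types has at least $2c$ tokens in $C_{t+1}$. So the last state is not critical either. ∎

Define $h_0=1$ and, for $j=0,\dots,d$,

$$N_j=|Q|\,(b(h_j)+2)^d,\qquad w_j=(d+2)N_j,\qquad h_{j+1}=h_j+w_j .$$

Let $M=w_0w_1\cdots w_d$ and $H=M+h_{d+1}$.

Write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. With $\nu=|Q|+m+c+d$, we have $\log_2h_{j+1}\le\nu^{O(1)}h_j$. Therefore $H\le\mathrm{tow}(O(\nu))$. The number $H$ does not depend on the amount of load.

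**Proposition 2 (Realizability versus $H$-time realizability).** *An admissible configuration of an HPS is viable iff it has a compliant lazy trace with $H$ ticks.*

*Proof.* One direction is immediate. For the other, let $\pi$ be such a trace.

For each $t<M$, consider the chain

$$\Omega(t,h_0)\supseteq\Omega(t,h_1)\supseteq\dots\supseteq\Omega(t,h_{d+1}).$$

It consists of $d+2$ subsets of a $d$-element set. So we can choose $j\le d$ with $\Omega(t,h_j)=\Omega(t,h_{j+1})$, and we call $j$ the *level* of $t$. The *profile* of $t$ consists of $q_t$, the set $\Omega(t,h_j)$, and the values of $x_t$ outside this set. By Lemma 2, there are at most $N_j$ profiles at level $j$.

Some level $j$ is shared by at least $M/(d+1)$ times. Divide $[0,M)$ into blocks of length $w_j$. One block contains at least $w_j/(d+1)>N_j$ times of level $j$. Two of them, $t<t'$, have the same profile, and $g=t'-t<w_j$. Put

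$$\Omega=\Omega(t,h_{j+1})=\Omega(t,h_j)=\Omega(t',h_j),$$

$$I=\{(q_t,y): y(\theta)\le x_t(\theta)\text{ for all }\theta\notin\Omega\}.$$

Every state of $I$ lies below $C_t+z$ for some $z$ supported in $\Omega$. Apply Lemma 3 $g$ times, starting with $h=h_{j+1}$. This is allowed because $h_{j+1}-g>h_j\ge1$. We obtain a compliant lazy trace from $C_t+z$ to $C_{t'}+z'$, where $z'$ is supported in

$$\Omega(t',h_{j+1}-g)\subseteq\Omega(t',h_j)=\Omega .$$

Since the profiles agree, $C_{t'}+z'\in I$.

By Lemma 1, every state of $I$ therefore returns to $I$ by a compliant lazy trace with $g\ge1$ ticks. Repeating this gives a good trace. So $C_t\in I$ is viable, and hence so is $C_0$. ∎

*Remark.* If no load transition consumes more than one token, each token has at most one parent, and we may take $b(h)=sh$. Then $H\le 2^{2^{O(\nu\log\nu)}}$. The tower is due to merging.

### 5.3 From Realizability to Reliability

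Put $K=b(H+1)+1$.

**Lemma 4 (Truncation).** *A state $(q,x)$ is viable iff $(q,\min(x,K))$ is viable.*

*Proof.* One direction is Lemma 1. Conversely, let $y=\min(x,K)$, and take a compliant lazy trace from $(q,y)$ with $H+1$ ticks. By Lemma 2, every type with $y(\theta)=K$ lies in $\Omega(0,H+1)$. So $x-y$ is supported in that set. Applying Lemma 3 $H$ times gives a compliant lazy trace from $(q,x)$ with $H$ ticks. By Proposition 2, $(q,x)$ is viable. ∎

**Theorem 1.** *Given an HPS $\mathcal T$, a specification $\mathcal{CS}$ obeying (A), and the parameters $m,k,D$, one can compute a finite specification $\mathcal{CS}^*\supseteq\mathcal{CS}$ with the following properties. For every admissible configuration $\mathcal S$, whatever its amount of load:*

1. *$\mathcal S$ is critical for $\mathcal{CS}^*$ iff it is critical or a point-of-no-return for $\mathcal{CS}$.*
2. *$\mathcal S$ has the same good traces under both specifications.*
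3. *From $\mathcal S$, the system satisfies $L$ for $\mathcal{CS}^*$ iff it satisfies $Z$ for $\mathcal{CS}$.*

*Each added pattern has at most $m+dK\le\mathrm{tow}(O(\nu))$ facts.*

*Proof.* Viability is decidable by Proposition 2, since a state has only finitely many traces with $H$ ticks. For every non-viable $(q,y)$ with all entries of $y$ at most $K$, we add a pattern. It contains the $m$ core facts of $q$, with constraints fixing their truncated time differences. For each type $\theta$ it also contains $y(\theta)$ copies of the corresponding fact, with constraints fixing their age.

An admissible configuration matches this pattern iff its state is $(q,x)$ with $x\ge y$. By Lemmas 1 and 4, the added patterns match exactly the non-viable configurations. This proves (1).

Every configuration on a good trace is viable, which gives (2). By (1) and (2), every admissible configuration that is not critical for $\mathcal{CS}^*$ is viable for $\mathcal{CS}^*$. This gives (3). ∎

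## 6 Complexity Results for HPSes

An input consists of an HPS, a specification obeying (A), the bound $k$ and a configuration $\mathcal S_0$. We choose $m$ and $D$ so that $\mathcal S_0$ is admissible. Then $\nu$ is at most exponential in the size of the input.

We use the classes of Schmitz [8]. Tower consists of the problems decidable in time $\mathrm{tow}(e(n))$ for an elementary $e$, and hardness refers to elementary reductions. Ackermann consists of those decidable in time $\mathrm{Ack}(p(n))$ for a primitive recursive $p$, and hardness refers to primitive recursive reductions.

### 6.1 Counter Programs

A *counter program* is a finite directed graph in which every node has a successor and carries one of these instructions.

| Instruction | Effect |
|---|---|
| skip | none |
| inc $X$ | add 1 to $X$ |
| dec $X$ | leave $X$ unchanged or, if $X>0$, possibly subtract 1 |
| $X\Rightarrow Y_1+\dots+Y_a$, with $a\le2$ | replace each unit of $X$ by one unit of each $Y_i$ (possibly $Y_i=X$) |
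| halve $X$ | replace $X$ by any value from $\lceil X/2\rceil$ to $X$ |
| assert $X\le a$, with $a\le1$ | none |

We write $X\Rightarrow0$ for the replacement with $a=0$. A run starts at a designated skip node, by default with all counters zero, and executes the instruction of each node it enters. It is *safe* if it violates no assertion, and *exact* if every dec subtracts 1.

We translate a program into an HPS with nullary predicates. The core consists of $Time$ and a fact $At_\alpha$ naming the current node. A counter $X$ is stored as that many load facts $X$. All initial timestamps are 0.

- Each edge $(\alpha,\beta)$ gives an *edge rule* $At_\alpha@T\longrightarrow At_\beta@(T+1)$. If $\beta$ is inc $X$, this rule also creates $X@(T+1)$. If $\beta$ is dec $X$, there is a second edge rule that also consumes one $X$.
- If $\beta$ is $X\Rightarrow Y_1+\dots+Y_a$, a rule reads $At_\beta@T'$ under the guard $T'=T+1$, consumes one $X$, and creates $Y_1@(T+1),\dots,Y_a@(T+1)$.
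- If $\beta$ is halve $X$, two rules read $At_\beta$ under the same guard. They consume one and two facts $X$, respectively, and each creates one $X@(T+1)$.
- If $\beta$ is assert $X\le a$, then $At_\beta$ together with $a+1$ facts $X$ is critical.

Conditions (B), (P), (H) and (A) hold by inspection. At the start of a round there are no future facts, and only edge rules apply. Exactly one of them fires. Laziness then forces the rules of the new node to consume every non-future copy of their counter before the tick. So each round executes one instruction, and compliant lazy traces correspond to safe runs. In particular, $Z$ holds iff there is an infinite safe run.

### 6.2 Tower-Completeness of Realizability

Let $B_j=\mathrm{tow}(j)$. Level $j$ has counters $I_j,J_j,Y_j$, and is *clean* if $I_j=Y_j=0$ and $J_j=B_j$. We define program fragments as follows, where a star denotes nondeterministic repetition.

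$$\begin{array}{lcl}
\mathrm{Test}_0&=&\text{assert }Y_0\le1;\ \ Y_0\Rightarrow0\\
\mathrm{Move}_j(X,X')&=&\text{dec }X;\ \ \text{inc }X';\ \ X\Rightarrow X+Y_j;\ \ X'\Rightarrow X'+Y_j;\ \ \mathrm{Test}_j\\
\mathrm{Loop}_j(\iota)&=&(\mathrm{Move}_j(J_j,I_j);\ \iota)^*;\ \ \text{assert }J_j\le0;\ \ I_j\Rightarrow J_j\\
\mathrm{Test}_{j+1}&=&\mathrm{Loop}_j(\text{halve }Y_{j+1});\ \ \text{assert }Y_{j+1}\le1;\ \ Y_{j+1}\Rightarrow0
\end{array}$$

The fragment $\mathrm{Test}_{j+1}$ contains a single copy of $\mathrm{Test}_j$. So the fragments of level $j$ have $O(j+1)$ nodes.

**Lemma 5.** *Assume that the levels below $j$ are clean.*

- *(a) $\mathrm{Test}_j$ can be completed safely iff $Y_j\le B_j$. Its only net effect is to set $Y_j$ to zero.*
- *(b) Let $X,X'$ be distinct counters, other than $Y_j$ and those of lower levels. Assume $X+X'=B_j$ and $Y_j=0$. Then $\mathrm{Move}_j(X,X')$ can be completed safely iff $X>0$. Its only net effect is to move one unit from $X$ to $X'$.*
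- *(c) Assume that level $j$ is clean too. Let $\iota$ be an instruction, other than an assertion, that uses no counter of level at most $j$. Then the net effects of the safe completions of $\mathrm{Loop}_j(\iota)$ are exactly those of $B_j$ executions of $\iota$.*

*In each case, no safe run stays in the fragment forever.*

*Proof.* We use induction on $j$. Statement (a) is clear for $j=0$.

Statement (a) implies (b). After the first two instructions, $X+X'$ equals $B_j$ if a unit was subtracted, and $B_j+1$ otherwise. This sum is copied to $Y_j$ and tested.

Statement (b) implies (c). Each iteration lowers $J_j$ by exactly one, and the loop can be left safely only when $J_j=0$. The last instruction makes level $j$ clean again.

Statement (c) for $j$ implies (a) for $j+1$. The least value obtainable from $y$ by $B_j$ halvings is $\lceil y/2^{B_j}\rceil$, which is at most 1 iff $y\le B_{j+1}$.

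In the same induction, every loop has a bounded number of safe iterations, each of them finite. This gives the last claim. ∎

**Proposition 3 (The $Z$ problem is Tower-hard).** *The $Z$ problem for HPSes is Tower-hard. Moreover, for every $n\ge1$:*

1. *Some HPS with $O(n^2)$ rules has a point-of-no-return with two facts that admits a compliant lazy trace with $\mathrm{tow}(n)$ ticks.*
2. *For some HPS with $O(n)$ rules and patterns, every specification satisfying Theorem 1(1) has a pattern with more than $\mathrm{tow}(n)$ facts.*

*Proof.* It is Tower-hard to decide whether a deterministic two-counter machine halts within $B_n$ steps, for $n$ given in unary. This follows from [8, Sections 2.3.2 and 3.1.1], since Minsky's simulation of Turing machines [15] has elementary overhead.

Our program first executes inc $J_0$. For $j=1,\dots,n-1$ it then executes

$$\text{inc }J_j;\quad\mathrm{Loop}_{j-1}(J_j\Rightarrow J_j+J_j).$$

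By Lemma 5, this makes all levels below $n$ clean. In the same way, it sets three counters $\bar X_1,\bar X_2,\bar X_3$ to $B_n$.

The counters of the machine are $X_1$ and $X_2$, and $X_3$ counts its steps. Each step begins with $\mathrm{Move}_n(\bar X_3,X_3)$. An increment of $X_i$ becomes $\mathrm{Move}_n(\bar X_i,X_i)$. A conditional decrement becomes a choice between assert $X_i\le0$ and $\mathrm{Move}_n(X_i,\bar X_i)$. The halting instruction becomes a skip node with a self-loop.

By Lemma 5, safe runs simulate the machine faithfully, and can do so for up to $B_n$ steps and no more. Hence an infinite safe run exists iff the machine halts within $B_n$ steps. A fixed machine that never halts gives (1).

For (2), take the program that executes $\mathrm{Test}_n$ and then loops forever. Let $\mathcal S_y$ be the configuration at its start node with clean lower levels and $y$ facts $Y_n@0$. It is viable iff $y\le B_n$. A pattern with at most $B_n$ facts that matches $\mathcal S_{B_n+1}$ also matches $\mathcal S_{B_n}$. So a larger pattern is needed. ∎

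**Proposition 4 (The $Z$ problem is in Tower).** *The $Z$ problem for HPSes is in Tower.*

*Proof.* By Proposition 2, it suffices to search the lazy traces with $H$ ticks. A round that starts with $a$ tokens has at most $a+m$ steps and ends with at most $c(a+m)$ tokens. So the search takes time elementary in $H$ and the size of the input. Finally, $H\le\mathrm{tow}(O(\nu))$. ∎

### 6.3 Survivability and Reliability

Heredity prevents a rule from insisting that a decrement takes place. However, a perishable fact can record that every decrement so far has done so.

Take a counter program with a target skip node $f$, different from the start node. Extend its HPS with load facts $Ok$ and $Alarm$, and put $Ok@0$ in the initial configuration. Add the following.

- A rule that consumes $Ok$ and creates nothing.
- For each edge rule, a copy that also consumes $Ok$.
- For each edge $(\alpha,\beta)$, a *certified* rule. It is the edge rule, in the version that consumes $X$ if $\beta$ is dec $X$, extended to consume $Ok$ and to create $Ok@(T+1)$. If $\beta=f$, it creates $Alarm@(T+1)$ instead of $Ok@(T+1)$.
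- The critical pattern $\{Time@T,\ Alarm@T'\}$ with the constraint $T=T'$.

Omitting consumed load facts from an extended edge rule always leaves the left side of an uncertified rule for the same edge, which creates no more. So the result is an HPS. An $Alarm$ fact is harmless when it is created, but it makes the configuration after the next tick critical.

**Lemma 6.** *A lazy trace can create $Alarm$ iff an exact run reaches $f$. A compliant lazy trace can end by creating $Alarm$ iff a safe exact run reaches $f$.*

*Proof.* Each round still executes one instruction. By laziness, the fact $Ok$ present at the start of a round is consumed in that round. Only a certified rule creates a new one, and it needs the old one. So $Alarm$ is created only if every edge so far was taken by a certified rule, and then the run is exact. Conversely, an exact run can be followed by certified rules until it first reaches $f$. Up to and including that step, the trace is compliant iff the run is safe. ∎

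**Proposition 5 (The $S$ problem is Ackermann-complete).** *The $S$ problem for HPSes is Ackermann-complete.*

*Proof.* *Hardness.* Consider programs that use only skip, inc, dec and $X\Rightarrow0$. Whether an exact run reaches $f$ is the control-state reachability problem for vector addition systems with states and resets, which is Ackermann-hard [9]. By Lemma 6 and Proposition 1, such a run exists iff $S$ fails. The class is closed under complement.

*Membership.* Replace Tick by a *lossy tick*, which at a quiet $q$ discards all non-idle tokens and then advances time. By (F4), every lazy trace is a lossy trace.

Conversely, every lossy trace can be followed by a lazy trace that stays above it. Before each tick, consume the non-idle tokens one at a time, using (F2). This preserves $q$ and the idle tokens. It creates only tokens of negative age, which are idle by (F1). By (F3) and Proposition 1, $S$ therefore fails iff a lossy trace reaches a critical state.

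Lossy steps are monotone: a step from a state can be matched from any larger state, with a result at least as large. Let $P_\ell\to\dots\to P_0$ be a shortest lossy trace from the initial state to a critical one.

Choose a critical $R_0\le P_0$ with at most $c$ tokens. Inductively, choose $R_{i+1}\le P_{i+1}$ that has a step to a state above $R_i$. It suffices to keep the tokens that $R_i$ needs and those that the step reads or consumes. So $R_i$ has at most $c(i+1)$ tokens, and it reaches a critical state in $i$ steps.

If $R_i\le R_j$ for some $i<j$, monotonicity would give a shorter trace. Thus $R_0,\dots,R_\ell$ is a linearly controlled bad sequence in $Q\times\mathbb N^d$. The length of such a sequence is at most $\ell^*=\mathrm{Ack}(p(|Q|+c+d))$, for a fixed primitive recursive $p$ [10; 8, Section 3.2]. It suffices to search the lossy traces of length at most $\ell^*$. ∎

**Proposition 6 (The $L$ problem is undecidable).** *The $L$ and $V$ problems for HPSes are $\Pi^0_1$-complete, even for systems that satisfy $Z$.*

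*Proof.* *Hardness.* Write a deterministic two-counter machine as a counter program. Each instruction begins with a skip node. A conditional decrement is a choice between assert $X\le0$ and dec $X$. The halting node is $f$, and has a self-loop. A safe exact run reaches $f$ iff the machine halts. Consider the HPS of Lemma 6.

Every node has a successor that is not an assertion. Hence every reachable configuration that is not critical and contains no $Alarm$ is viable: discard $Ok$, and always move to such a successor by an original edge rule. In particular, $Z$ holds.

On the other hand, a non-critical configuration in which $Alarm$ has just been created is a point-of-no-return. By Lemma 6, $V$ holds iff the machine does not halt.

*Membership.* Viability is decidable by Proposition 4, and finite compliant lazy traces can be enumerated. So failure of $L$ is semi-decidable. ∎

**Theorem 2.** *Consider HPSes with facts of bounded size, specifications obeying (A), and lazy time sampling. The $Z$ problem is Tower-complete, the $S$ problem is Ackermann-complete, and the $L$ and $V$ problems are $\Pi^0_1$-complete. The lower bounds hold with nullary predicates, two core facts and $D=1$.*

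*Proof.* Combine Propositions 3–6. ∎

The separation can also be seen within the class of [1]. A balanced HPS is a PTS, so each single initial configuration can be analysed as in [1]. Suppose instead that a property must hold however many copies of some resource are supplied.

**Corollary 1.** *Given a balanced HPS, a specification obeying (A), a configuration $\mathcal S_0$ and a load fact $F$, let $\mathcal S_N$ be $\mathcal S_0$ with $N$ additional facts $F@0$. It is decidable whether $Z$ holds from every $\mathcal S_N$, and whether $S$ does. The same question for $L$ is undecidable.*

*Proof.* For $Z$, it suffices to test $N=K$, by Lemmas 1 and 4. For $S$, the bound $\ell^*$ in Proposition 5 does not depend on the initial load, and $R_\ell$ has at most $c(\ell^*+1)$ tokens. So it suffices to test $N=c(\ell^*+1)$.

For $L$, we balance the system of Proposition 6, using $F$ as a supply of spare units. The rule that discards $Ok$ becomes $Ok\to F$. Each edge $(\alpha,\beta)$ gets a rule that affects no load, together with rules that have the following effects on the load. All created facts have timestamp $T+1$.

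| $\beta$ | Certified rule | Other rules |
|---|---|---|
| inc $X$ | $Ok,F\to Ok,X$ | $F\to X$ and $Ok\to X$ |
| dec $X$ | $Ok,X\to Ok,F$ | $X\to F$ and $Ok\to F$ |
| $f$ | $Ok\to Alarm$ | none |
| any other node | $Ok\to Ok$ | none |

This is a balanced HPS. As in Lemma 6, a compliant lazy trace from $\mathcal S_N$ can create $Alarm$ iff the machine halts with the sum of its counters never exceeding $N$. Reachable non-critical configurations without $Alarm$ are viable as before. So $L$ holds for all $N$ iff the machine does not halt. ∎

### 6.4 The Role of the Conditions

**Proposition 7.** *The $Z$ problem becomes undecidable if any one of (H), (P), or the ban on nonces in load facts is dropped.*

*Proof.* *Without (H).* Translate the program of Proposition 6 as in Section 6.1, but for dec nodes keep only the edge rule that consumes $X$. All runs are now exact, and some edge rule is applicable in every round. Declare $At_f$ critical. Then $Z$ holds iff the machine never halts.

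*Without (P).* Consider counter automata with zero tests whose counters may spontaneously increase. It is undecidable whether such an automaton has a run that visits accepting locations infinitely often [6, Theorem 2.9(b)]. Write the automaton as a counter program, sending dead ends to a node that is declared critical.

A dec that subtracts nothing amounts to a spontaneous increase. Conversely, given a run with spontaneous increases, follow the same path and subtract whenever possible. The counters are then no larger, so the run is safe.

In the translation, give every created fact the timestamp $T$, except that $At_\beta$ gets $T+1$ when $\beta$ is accepting. Time then advances exactly at accepting nodes. So $Z$ holds iff the automaton has the required run.

*With nonces in load facts.* View a deterministic Turing machine as a rule that computes the next content of a cell from the contents of that cell and its two neighbours. Store the tape as a chain of facts $Cell_{a,b}(x,y)$ linked by nonces, followed by $End(y)$. Here $a$ is the previous content and $b$ the current one. Initially the chain holds a left marker, the cell under the head, and a blank $\square$. The rules are

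$$Cell_{a,b}(x,y)\to Cell_{b,b'}(x,y),\qquad End(y)\to\exists z.\ Cell_{\square,\square}(y,z),\ End(z).$$

Created facts have timestamp $T+1$. The content $b'$ is arbitrary, except that the marker never changes. Each rule consumes one fact and reads none, so (H) holds.

Declare critical any three linked future cells in which the current content of the middle one is not the value determined by the three previous contents. Also declare critical any cell containing the halting state. At the end of a round all cells are future facts, so every guess has been checked. The tape grows by one cell per round and stays ahead of the head. Hence $Z$ holds iff the machine never halts. ∎

## 7 Related and Future Work

The properties studied here were defined in [1,2], where their complexity was determined for balanced systems. Later work on progressing systems treats time-bounded resilience [3]. We know of no earlier class of timed rewriting systems for which reliability was shown to be undecidable while survivability and realizability are decidable.

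Lemma 1 is a form of downward compatibility in the sense of Finkel and Schnoebelen [11]. With Dickson's lemma it already shows that there are finitely many minimal non-viable states, but this gives no bound on their size. Computing such bases for Petri nets goes back to Valk and Jantzen [12]. The upper bound in Proposition 5 is the standard backward analysis of well-structured systems.

The closest results concern infinite runs of machines whose errors add data. For counter machines with incrementing errors, the problem is elementary [7]. Lazić [5] obtains a doubly exponential threshold in the presence of nondeterministic transfers. Bouyer et al. [4] show that for channel machines with insertion errors and emptiness tests the problem is primitive recursive but not elementary. Proposition 2 shares with [4,5] the idea of counting at a sequence of growing scales. The counters in [5,7] have no instructions for duplicating or halving their contents, and Proposition 3 shows that these operations make unordered storage non-elementary too.

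Letting added tokens imitate existing ones, as in Lemma 3, is a familiar device in parameterized verification [14]. Here an added token may have to imitate, on its own, a step that needed several tokens, and heredity is what makes this possible. The nested pairs of complementary counters in Section 6.2 follow Lipton [13].

We leave two cases open. One allows load facts with a single nonce, such as a drone identifier; Proposition 7 uses two. The other allows constraints between the timestamps of two load facts. In both cases the proof of Lemma 2 fails, because there is no longer a finite set of types.

## References

1. M. Kanovich, T. Ban Kirigin, V. Nigam, A. Scedrov, C. Talcott. On the complexity of verification of time-sensitive distributed systems: technical report. arXiv:2105.03531, 2021.
2. M. Kanovich, T. Ban Kirigin, V. Nigam, A. Scedrov, C. Talcott. Timed multiset rewriting and the verification of time-sensitive distributed systems. FORMATS 2016.
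3. T. Ban Kirigin, J. Comer, M. Kanovich, A. Scedrov, C. Talcott. Technical report: time-bounded resilience. arXiv:2401.05585, 2024.
4. P. Bouyer, N. Markey, J. Ouaknine, Ph. Schnoebelen, J. Worrell. On termination for faulty channel machines. STACS 2008.
5. R. Lazić. Safety alternating automata on data words. ACM Trans. Comput. Log. 12(2), 2011.
6. S. Demri, R. Lazić. LTL with the freeze quantifier and register automata. ACM Trans. Comput. Log. 10(3), 2009.
7. C. Hampson. On the termination problem for counter machines with incrementing errors. RP 2019.
8. S. Schmitz. Complexity hierarchies beyond elementary. ACM Trans. Comput. Theory 8(1), 2016.
9. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
10. D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS 2011.
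11. A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! Theor. Comput. Sci. 256, 2001.
12. R. Valk, M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. Acta Informatica 21, 1985.
13. R. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.
14. S. German, A. P. Sistla. Reasoning about systems with many processes. J. ACM 39(3), 1992.
15. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
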